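# Where identification breaks down in discrete concentration graph models with one hidden binary variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a discrete undirected graphical model with one hidden binary variable, the known examples of loss of rank are described by linear equations in the log-linear parameters. We ask for which graphs this is the rule. The set where the Jacobian loses rank is a finite union of linear subspaces, whatever the numbers of levels, if and only if the graph of the observed neighbours of the hidden variable has no chordless four-cycle. For these graphs we describe the subspaces and settle identification at every parameter value. Either a whole curve of parameters gives the same distribution, or the rank is full and the equivalent parameters arise by swapping the latent labels within the blocks of a partition of the table. With a chordless four-cycle, the positive solutions of any polynomial system can be encoded in a section of the singular set.

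**Keywords:** chordless cycles; contingency tables; finite mixtures; identifiability; label swapping; latent class; log-linear models; singular locus

## 1. Introduction

A latent variable model may be identified at most parameter values and fail to be so at others. The exceptional values matter, because the usual likelihood asymptotics can fail there [5]. One would like to know where they lie and what kind of failure occurs.

Stanghellini and Vantaggi [12] studied this problem for undirected graphical models with one hidden binary variable. They proposed a graphical condition for the Jacobian to have full rank whenever no log-linear parameter vanishes. In their worked examples where the condition fails, the rank drops on sets defined by *linear* equations. This is surprising, since the minors of the Jacobian are polynomials in the *exponentials* of the parameters. We ask when the singular set is linear, and whether a loss of rank then means a real loss of identification. In general, the rank condition is necessary for local identification only under a constant rank assumption [11], which is not available at exceptional points.

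Most related work concerns generic parameters [3, 4]. In particular, Alexandr, Coons and Sturma [1] prove that two-component mixtures of decomposable models have the expected dimension unless the graph is a clique star. The exact singular set is known for the binary latent class model, whose observed graph has no edges [2, Proposition 6]. Gu [7] determines the exceptional set for a different class, with several binary latent variables and conditionally independent items.

We determine the singular set, and all finite sets of equivalent parameters, for every graph without a chordless four-cycle. This includes all decomposable graphs. We also show that linearity fails for every other graph, for suitable numbers of levels. An example on five nodes shows that the condition of [12] is not sufficient as stated, and our proofs do not use it.

Section 2 sets up the model and Section 3 states the results. Section 4 derives the ingredients from a partition property of log-linear functions. Section 5 concludes, and the remaining proofs are in the appendices.

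## 2. The model and its singular set

Let $A_0$ be a hidden binary variable and $A_1,\dots,A_n$ observed variables with finitely many levels. Let $G$ be the graph on $O=\{1,\dots,n\}$, and suppose that node $0$ is adjacent to all of $O$. Write $\mathrm{bd}(i)$ for the set of neighbours of $i$ in $G$. The empty set counts as complete.

Let $\mathcal X$ be the set of cells of the observed table. Let $\mathcal V$ be the span of the functions on $\mathcal X$ that depend only on a complete set of variables. A vector-valued function belongs to $\mathcal V$ if its coordinates do. The expected counts are
$$\mu(x)=e^{f(x)}+e^{f(x)+h(x)},\qquad f,h\in\mathcal V .$$
Thus $h$ is the log odds of $A_0$ given the observed cell. The parameter $\beta\in\mathbb R^p$ lists the corner point coefficients of $f$ and $h$. We allow zero coefficients, so our statements do not depend on the reference levels. The parameter space of [12] is the subset $\Omega=(\mathbb R\setminus\{0\})^p$.

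The *fibre* of $\beta$ is the set of parameters with the same $\mu$. We call $\beta$ *locally identified* if it is isolated in its fibre. Let $D(\beta)$ be the Jacobian of $\beta\mapsto\mu$, and let $\Sigma$ be the set where it does not have full column rank. Perturbing $f$ by $-u$ and $f+h$ by $v$ changes $\mu$, to first order, by $e^f(ve^h-u)$. Hence
$$\ker D(\beta)\cong\{v\in\mathcal V: ve^h\in\mathcal V\}.\tag{1}$$

Multinomial sampling only restricts attention to $\sum_x\mu(x)=1$, which alters neither fibres nor kernels. If node $0$ is adjacent only to a subset of $O$, then $h$ depends only on that subset. So do all perturbations in the kernel and all differences within a fibre. The results then apply with $G$ replaced by the subgraph induced by that subset.

Two sets of nodes are *unlinked* if they are disjoint and no edge joins them. Take a cell $x_{00}$ and two changes of levels, supported on unlinked sets. Applying the first, the second or both gives cells $x_{10},x_{01},x_{11}$. We call these four cells a *rectangle*. By Möbius inversion, as in the Hammersley–Clifford theorem [9], $\varphi\in\mathcal V$ if and only if $\varphi$ is *additive* on every rectangle:
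$$\varphi(x_{00})+\varphi(x_{11})=\varphi(x_{10})+\varphi(x_{01}).$$
It suffices to check rectangles in which each change involves one variable.

## 3. Main results

The following notion describes the source of non-identification.

**Definition 1 (Splitting).** The function $h\in\mathcal V$ *splits* if there are a non-empty set of cells $R$ and real functions $a,b$ on $R$ such that:

(a) $h=a+b$ on $R$;

(b) $1_R\{F(a)+F(b)\}\in\mathcal V$ for every $F:\mathbb R\to\mathbb R$.

**Example 1.** If $h=a(x_1)+b(x_2)$, then $h$ splits with $R=\mathcal X$. This is the familiar degeneracy of the latent class model with two items [6].

If $h$ is constant on the set $R$ obtained by fixing the levels of a complete set, then it splits with $a=b=h/2$.

On the five-cycle with binary variables, $h=\sum_i x_i(1-x_{i+1})$, with indices modulo 5, takes the values $0,1,2$. It splits with $R=\mathcal X$, $a=1_{\{h\ge1\}}$ and $b=1_{\{h=2\}}$, because $F(a)+F(b)=(2-h)F(0)+hF(1)$.

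**Remark 1.** The functions that split form a finite union of linear subspaces of $\mathcal V$. Let $t_1,\dots,t_r$ be the distinct values taken by $a$ and $b$, and put $n_s=1_R(1_{\{a=t_s\}}+1_{\{b=t_s\}})$. Condition (b) says that each $n_s$ lies in $\mathcal V$. So $h$ splits if and only if it lies in one of the subspaces
$$\Big\{h\in\mathcal V:\ h=\sum_s t_sn_s\text{ on }R\text{ for some }t\in\mathbb R^r\Big\}.\tag{2}$$
Here $(n_s)$ ranges over the finitely many non-empty families of non-zero $\{0,1,2\}$-valued functions in $\mathcal V$ whose sum has the form $2\cdot1_R$.

**Theorem 1.** *Suppose that $G$ has no chordless four-cycle. For any numbers of levels and any $\beta\in\mathbb R^p$, the following are equivalent:*

(i) *$D(\beta)$ has full rank;*

(ii) *$\beta$ is locally identified;*

(iii) *the fibre of $\beta$ is finite;*

(iv) *$h$ does not split.*

*When they hold, the space $\mathcal W_h=\{w\in\mathcal V: wh\in\mathcal V\}$ consists of the functions constant on the blocks of a partition of $\mathcal X$. The fibre has exactly $2^{\dim\mathcal W_h}$ points, obtained by exchanging the two latent labels on any union of blocks.*

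Thus $\beta\in\Sigma$ exactly when $h$ lies in a subspace (2). Global identification at a given parameter is decided by two linear systems: $\beta$ is determined up to ordinary label swapping if and only if the space (1) is zero and $\mathcal W_h$ contains only constants.

Generically four-to-one models were found in [4]. The next example has extra solutions although no observed node is adjacent to all the others.

**Example 2.** Let the variables be binary. Join $1$ to $2$, each of $3,4,5$ to both $1$ and $2$, $6$ to $1$, and $7$ to $2$. Put
$$h=x_3+x_4+x_5+(1-x_1)x_6+(1-x_2)x_7 .$$
With the other variables fixed, nodes $3,4,5$ form a latent class model with three informative items, which has full rank [2, Proposition 6]. By (1), $D(\beta)$ has full rank. However, $x_1x_2\in\mathcal W_h$. The labels can be exchanged on the cells with $x_1=x_2=1$ alone, and the fibre has at least four points.

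A single chordless four-cycle changes the picture.

**Theorem 2.** *Suppose that $G$ has a chordless four-cycle. Let $Z\subseteq(0,\infty)^m$ be the set of positive solutions of any finite system of real polynomial equations. Give one variable on the cycle a suitable number of levels, and let all others be binary. Then there is an injective affine map $\theta\mapsto\beta(\theta)$, defined on some $\mathbb R^M$ with $M\ge m$, such that*
$$\theta\mapsto(e^{\theta_1},\dots,e^{\theta_m})$$
*is a homeomorphism from $\{\theta:\beta(\theta)\in\Sigma\}$ onto $Z$.*

**Corollary 1.** *The set $\Sigma$ is a finite union of linear subspaces for all numbers of levels if and only if $G$ has no chordless four-cycle.*

The proofs are in Appendix B. With a four-cycle, the equivalences of Theorem 1 can also fail, even for binary variables.

**Example 3.** Let $G$ have edges $12,23,34,14,45$, and put
$$h=(x_1+x_3-1)(1+x_2)+(1-x_4)(2+x_1+x_3+x_5),\qquad v=(x_1-x_3)x_4 .$$
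Both functions lie in $\mathcal V$, and $vh=0$. Hence $ve^h=v$, and $\beta\in\Sigma$ by (1).

Nevertheless the fibre has two points. Let $(f',h')$ belong to it. For $x_4=0$ and either value of $x_2$, nodes $1,3,5$ are three informative, conditionally independent items. Such a model is identified up to label swapping [3, 8], so $h'=\pm h$ there. The two signs agree, because the effect of $x_5$ does not depend on $x_2$. We may therefore assume that $(f',h')=(f,h)$ when $x_4=0$.

Since $2$ and $4$ are not adjacent, $h'-h$ and $f'-f$ do not depend on $x_2$. When $x_4=1$ and $x_1=x_3$, $h$ does depend on $x_2$, and the identity $e^{f-f'}=(1+e^{h'})/(1+e^h)$ forces $h'=h$. Thus $h'=h+\varepsilon v$ for some $\varepsilon$. Additivity of $f-f'$ in $(x_1,x_3)$ gives $(1+e^\varepsilon)(1+e^{-\varepsilon})=4$, so $\varepsilon=0$.

**Remark 2.** All eleven corner point coefficients of $h$ in Example 3 are non-zero, so we can take $\beta\in\Omega$. The complementary graph contains the triangle $135$. Each clique has a generalized identifying sequence in the sense of [12, Definition 1]:
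$$12\to5,\qquad 23\to5,\qquad 45\to2,\qquad 34\to12\to5,\qquad 14\to23\to5 .$$
The example therefore contradicts the sufficiency part of [12, Theorem 1].

## 4. Identification at a given parameter value

One implication holds for every graph. It extends the rotation behind the non-uniqueness of rank two matrix factorizations.

**Proposition 1.** *If $h$ splits, the fibre of $\beta$ contains an injective smooth curve through $\beta$.*

*Proof.* For small $|\theta|$, define $\tau_\theta(s)=\log\tan(\arctan e^s+\theta)$ on the values of $a$ and $b$. Let $h_\theta=\tau_\theta(a)+\tau_\theta(b)$ on $R$ and $h_\theta=h$ elsewhere. Definition 1 gives $h_\theta-h\in\mathcal V$. From $1+\tan\alpha\tan\alpha'=\cos(\alpha-\alpha')/(\cos\alpha\cos\alpha')$ we get
$$\log\frac{1+e^{h_\theta}}{1+e^h}=1_R\{F(a)+F(b)\},\qquad F(s)=\log\frac{\cos(\arctan e^s)}{\cos(\arctan e^s+\theta)} .$$
This function lies in $\mathcal V$. Subtracting it from $f$ gives a point $(f_\theta,h_\theta)$ of the fibre. On $R$, $h_\theta$ is strictly increasing in $\theta$. ∎

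For the converse, we attach an invariant to each rectangle and then separate the rectangles with different invariants. Let $\Phi\in\mathcal V$ be vector-valued. The *sides* of a rectangle are $\Phi(x_{10})-\Phi(x_{00})$ and $\Phi(x_{01})-\Phi(x_{00})$. The rectangle is *proper* if both are non-zero.

**Definition 2 (Colouring).** A *colouring* of $\Phi$ assigns a colour to each non-zero vector of the form $d=\Phi(x)-\Phi(y)$, so that:

(a) $d$ and $-d$ have the same colour;

(b) the two sides of a proper rectangle have the same colour, called the colour of the rectangle.

The absence of four-cycles is used only through the next result.

**Proposition 2.** *Suppose that $G$ has no chordless four-cycle, and let a colouring of $\Phi\in\mathcal V$ be given. Then $\mathcal X$ is the disjoint union of possibly empty parts $R_\kappa$, one for each colour, and $R_*$, such that:*

(a) *every proper rectangle of colour $\kappa$ lies in $R_\kappa$;*

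(b) *$1_R\in\mathcal V$ and $1_R\Phi\in\mathcal V$ for each part $R$.*

*Proof.* See Appendix A. ∎

In the rest of this section, $G$ has no chordless four-cycle. By (b), a rectangle that lies partly in $R$ meets it in two adjacent corners with the same value of $\Phi$. Moreover, every function of $\Phi$ is additive on a rectangle that is not proper. So for any function $\Theta$ and any part $R$,
$$\Theta(\Phi)\text{ is additive on the proper rectangles in }R\quad\Longrightarrow\quad 1_R\,\Theta(\Phi)\in\mathcal V.\tag{3}$$

On a rectangle we can write $e^{h(x_{ij})}=\xi_i\eta_j$ with positive factors.

**Lemma 1.** *Suppose that $h$ is a coordinate of $\Phi$ and does not split. Let $R$ be a part.*

(a) *If $h$ is constant along a side of each proper rectangle in $R$, then $R=\varnothing$. In particular, $R_*=\varnothing$.*

(b) *Let $w$ be a real function of $\Phi$ and $\gamma$ a constant. Suppose that on each proper rectangle in $R$ we have $w(x_{ij})=r\xi_i+t\eta_j$, for some $r,t$ with $rt=\gamma$. If $\gamma\ne0$, then $R=\varnothing$. If $\gamma=0$, then $w=0$ on $R$.*

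*Proof.* If a conclusion fails, (3) yields a splitting. In (a), take $a=b=h/2$.

In (b) with $\gamma\neq0$, let $z_1,z_2$ be the complex roots of $z^2-wz+\gamma e^h$. Take $a=\log|z_1|-\frac12\log|\gamma|$ and $b=\log|z_2|-\frac12\log|\gamma|$. Then $a+b=h$, and the unordered pair $\{a,b\}$ is a function of $\Phi$. On a proper rectangle in $R$ the roots are $r\xi_i$ and $t\eta_j$, so $F(a)+F(b)$ is additive.

If $\gamma=0$, use the set $R\cap\{w\ne0\}$, with $a=\log|w|$ and $b=h-a$. On a proper rectangle in $R$, $w$ vanishes everywhere or nowhere. In the latter case $a$ and $b$ each depend on one index only. So (3) applies to $1_{\{w\ne0\}}\{F(a)+F(b)\}$. ∎

We now apply three different colourings. The symbol $\delta$ denotes the difference between two cells.

**Proposition 3.** *If $h$ does not split, then $D(\beta)$ has full rank.*

*Proof.* Let $v$ and $u=ve^h$ lie in $\mathcal V$, and put $\Phi=(h,u,v)$. Give a non-zero difference the colour $\infty$ if $\delta h=0$, and otherwise the colour
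$$\frac{\delta u\,\delta v}{2-2\cosh\delta h}.$$

Consider a proper rectangle. Suppose that $h$ is constant along exactly one side. Along that side, $\delta u=e^h\delta v$ holds for two different values of $e^h$. The side is then zero, which is impossible. If $h$ is constant along both sides, both have colour $\infty$.

Otherwise $\xi_0\ne\xi_1$ and $\eta_0\ne\eta_1$, so the additive function $v$ can be written as $r/\eta_j+t/\xi_i+s$. Then $u=r\xi_i+t\eta_j+s\xi_i\eta_j$, and additivity of $u$ gives $s=0$. Both sides have colour $rt$.

We therefore have a colouring. Lemma 1(a) removes $R_*$ and $R_\infty$. Lemma 1(b), with $w=u$ and $\gamma=\kappa$, shows that $\mathcal X=R_0$ and $u=0$. ∎

**Proposition 4.** *If $h$ does not split, every point of the fibre has the form*
$$(f',h')=(f+1_Rh,\ h-2\cdot1_Rh)\qquad\text{with }1_R\in\mathcal W_h.\tag{4}$$

*Proof.* Put $g=f'-f$ and $g'=g+h'$, so that $1+e^h=e^g+e^{g'}$. Let $\Phi=(h,g,g')$. For a non-zero difference write $(\rho,\lambda,\lambda')=(e^{\delta h},e^{\delta g},e^{\delta g'})$. Give it the colour $\infty$ if $\rho=1$ or $\lambda=\lambda'$. Otherwise give it the cross-ratio
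$$\frac{(\rho-\lambda)(\lambda'-1)}{(\rho-1)(\lambda'-\lambda)},\tag{5}$$
which is unchanged by inverting $\rho,\lambda,\lambda'$.

On a proper rectangle, $e^g$ and $e^{g'}$ are $2\times2$ matrices of rank one. The matrix $1+e^h=e^g(1+e^{h'})$ is singular exactly when $h$ is constant along a side, and also exactly when $h'$ is. These cannot be the same side, since $g$, and hence $\Phi$, would be constant along it. So in the singular case both sides have colour $\infty$.

In the non-singular case, there is a matrix $E$ with
$$e^g=(1,\xi_i)E(1,\eta_j)^T,\qquad e^{g'}=(1,\xi_i)(I-E)(1,\eta_j)^T .$$
Both $E$ and $I-E$ have rank one, so $E$ has trace one. Write $E=(p,q)^T(p',q')$ with $pp'+qq'=1$. Then $I-E=(q',-p')^T(q,-p)$.

Along the first side, $1,\rho,\lambda,\lambda'$ are the images of $(1:0)$, $(0:1)$, $(p:q)$, $(q':-p')$ under the projective map $(y:z)\mapsto(y+z\xi_1)/(y+z\xi_0)$. Hence (5) equals $\kappa=pp'$. By transposition, the second side has the same colour. Expanding $e^g$ gives
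$$w:=e^g-\kappa-(1-\kappa)e^h=qp'\,\xi_i+pq'\,\eta_j,\qquad (qp')(pq')=\kappa(1-\kappa).$$

By Lemma 1, only $R_0$ and $R_1$ can be non-empty, with $g=h$ on $R_0$ and $g=0$ on $R_1$. This is (4) with $R=R_0$, and $1_R\in\mathcal W_h$ by Proposition 2(b). ∎

**Proposition 5.** *If $h$ does not split, then $\mathcal W_h$ is closed under multiplication.*

*Proof.* Let $w\in\mathcal W_h$ and $\Phi=(h,w)$. Additivity of $wh$ on a rectangle reads $\delta w\,\delta'h+\delta'w\,\delta h=0$, where $\delta,\delta'$ refer to the two sides. Hence $|\delta w/\delta h|\in[0,\infty]$ is a colouring.

Lemma 1(a) removes $R_*$ and $R_\infty$. For $0<\kappa<\infty$, each of $a=(h+w/\kappa)/2$ and $b=(h-w/\kappa)/2$ is constant along a side of every proper rectangle of colour $\kappa$. By (3), a non-empty $R_\kappa$ would give a splitting.

So $\mathcal X=R_0$, and $w$ is constant on every proper rectangle. By (3), $w^2$ and $w^2h$ lie in $\mathcal V$. A linear space closed under squaring is closed under multiplication. ∎

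## 5. Concluding remarks

Without chordless four-cycles, identification fails locally in only one way: on part of the table, the model behaves like a latent class model with two items. A loss of rank then always produces an exact ridge in the likelihood. At all other parameters, the only ambiguity is in the labels, although they may be exchangeable separately on different parts of the table.

With a chordless four-cycle, Theorem 2 shows that the singular set can be as complicated as an arbitrary polynomial system. We have not determined which of these graphs have full rank throughout $\Omega$, and Remark 2 shows that this question needs a new answer. Our colourings are specific to two latent classes, and the results make no claim about more.

## Appendix A: Proof of Proposition 2

### Reduction and notation

We may assume that all variables are binary. Indeed, replace each node by a complete set of binary copies, with a surjection from their configurations onto its levels. Join copies of different nodes when the originals are adjacent. This creates no chordless four-cycle. The product $\pi$ of the surjections maps rectangles to rectangles, and so does a coordinatewise right inverse $\iota$. A partition for $\Phi\circ\pi$ therefore pulls back under $\iota$ to a partition for $\Phi$.

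We use two standard consequences of the absence of chordless four-cycles.

**(G1)** The common neighbours of two non-adjacent nodes form a complete set.

**(G2)** If $A,B$ are disjoint and complete, the sets $\mathrm{bd}(a)\cap B$, $a\in A$, are nested. Hence, if $A\ne\varnothing$ and no node of $B$ is adjacent to all of $A$, then some node of $A$ has no neighbour in $B$.

Let $A^\perp$ be the largest set unlinked to $A$, and write $i^\perp=\{i\}^\perp$. For a cell $x$, we use the following notation.

- $x^A$ is obtained by flipping the variables in $A$, and $x^{AB}=(x^A)^B$.
- $x[A]=\{x^T:T\subseteq A\}$ is a *face*.
- For complete $C$, $[x]_C=\{y:y_C=x_C\}$ is a *context* through $x$.

The *closure* $\overline U$ of a set of cells $U$ consists of the cells $x$ such that every context through $x$ meets $U$. Thus a context that misses $U$ also misses $\overline U$.

Put $\partial_M\varphi(x)=\sum_{T\subseteq M}(-1)^{|M\setminus T|}\varphi(x^T)$, so that $\varphi(x^A)=\sum_{M\subseteq A}\partial_M\varphi(x)$. For $\varphi\in\mathcal V$, the function $\partial_M\varphi$ lies in $\mathcal V$ and vanishes unless $M$ is complete. Up to sign, it depends only on the nodes adjacent to all of $M$. In particular, a minimal set $M$ with $\varphi(x^M)\ne\varphi(x)$ is complete. The set of cells where $\varphi\neq0$ is denoted by $\operatorname{supp}\varphi$.

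### Closures of supports

A node of a set is *central* if it is adjacent to all other nodes of the set.

**Lemma A.1.** *Let $\mathcal F$ be a family of non-empty complete sets such that the union of any two has a central node. Then some complete subset of $\bigcup\mathcal F$ meets every member of $\mathcal F$.*

*Proof.* We use induction on $|\mathcal F|$, the empty family being trivial. Take $P\in\mathcal F$ and a complete set $I$ that works for the other members. We may assume $I\cap P=\varnothing$. Choose $p\in P$ with the most neighbours in $I$, and put $I_0=I\cap\mathrm{bd}(p)$.

Let $Q\in\mathcal F$ miss $I_0\cup\{p\}$. It contains some $q\in I\setminus I_0$, which has no neighbour in $P$ by (G2). A central node of $P\cup Q$ must therefore lie in $Q^*=Q\cap\mathrm{bd}(p)$, so $Q^*\ne\varnothing$. By (G1) applied to $p,q$, the set $Q^*\cup I_0$ is complete.

The sets $Q^*$ again satisfy the hypothesis. This is clear when $Q_1^*\cup Q_2^*$ is complete. Otherwise it contains two non-adjacent nodes, and both $p$ and a central node of $Q_1\cup Q_2$ are common neighbours of them. By (G1), that central node lies in $Q_1^*\cup Q_2^*$.

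By induction, a complete $J\subseteq\bigcup Q^*$ meets all the sets $Q^*$. Then $J\cup I_0\cup\{p\}$ is as required. ∎

**Lemma A.2.** *Let $\varphi\in\mathcal V$ and $R=\overline{\operatorname{supp}\varphi}$. Then $1_R\in\mathcal V$, and $R$ is a union of contexts.*

*Proof.* Consider a square $y,y^k,y^l,y^{kl}$ with $k,l$ non-adjacent. A context through one corner contains an adjacent corner. So the complement of $R$ cannot contain exactly one corner. We show that if it contains $y^k$ and $y^l$, then it contains $y^{kl}$. By symmetry, it then meets each such square in no corner, two adjacent corners or all four, which gives $1_R\in\mathcal V$.

Let $\varphi$ vanish on $[y^l]_I$ and $[y^k]_J$. If $k\notin I$ or $l\notin J$, one of these contexts contains $y^{kl}$. Otherwise $l\notin I$ and $k\notin J$, so both contain $y$. Every $M$ with $\partial_M\varphi(y)\ne0$ then meets both $I$ and $J$.

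Let $C$ be a maximal complete subset of $I\cup J$ containing all common neighbours of $k,l$ in $I\cup J$. It contains $I\cap J$. Suppose that such an $M$ misses $C$, and take $a\in M\cap I$ and $b\in M\cap J$. By maximality, $a$ has a non-neighbour $b'\in C\setminus I$, and $b$ has a non-neighbour $a'\in C\setminus J$. Then $a,b,b',a'$ is a chordless four-cycle. So $M$ meets $C$.

If $k\in M$, any node of $M\cap J$ is a common neighbour of $k,l$. The case $l\in M$ is symmetric. Hence $M$ always meets $C\setminus\{k,l\}$. So $\varphi$ vanishes on $[y]_{C\setminus\{k,l\}}$, which contains $y^{kl}$.

For the second assertion, take $x\in R$. The minimal sets $M$ with $x^M\notin R$ are non-empty and complete. Suppose that the union of two of them, $M$ and $M'$, has no central node. They are then disjoint. By (G2), some $a\in M$ has no neighbour in $M'$, and some $b\in M'$ has none in $M$. Both $\partial_a1_R$ and $\partial_b1_R$ are non-zero at $x^{MM'}$, which is impossible for an additive $\{0,1\}$-valued function. Lemma A.1 now gives a complete $C$ meeting all these minimal sets, and $[x]_C\subseteq R$. ∎

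### Construction of the parts

Let $U_\kappa$ be the set of corners of proper rectangles of colour $\kappa$. We shall take $R_\kappa=\overline{U_\kappa}$.

The *move* $A$ at $x$ is the vector $\Phi(x^A)-\Phi(x)$. It is unchanged by flipping nodes of $A^\perp$. A face *shows* $\kappa$ if two of its cells have a difference of colour $\kappa$. Definition 2 gives the following rule.

**(C)** If $A,B$ are unlinked and $\Phi$ is non-constant on both $x[A]$ and $x[B]$, then these two faces show a single common colour $\kappa$, and $x[A\cup B]\subseteq U_\kappa$.

A node $i$ is *active* at $x$ if the move $i$ is non-zero, and we give it the colour of that move. It is a *pivot* if, in addition, $\Phi$ is non-constant on $x[i^\perp]$.

Each $x\in U_\kappa$ has a *witness*: a pair of unlinked sets $P,Q$ whose moves at $x$ have colour $\kappa$, while their proper subsets have zero moves. Both sets are complete. Every node of $P$ is a pivot of colour $\kappa$ at $x^P$ and $x^{PQ}$, and similarly for $Q$. A complete set misses $P$ or $Q$. Therefore
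$$\text{every context meeting }U_\kappa\text{ contains a cell with a pivot of colour }\kappa.\tag{A.1}$$

**Lemma A.3.** *Let $j$ be a pivot of colour $\kappa$ at $x$. There are a complete set $S$ and a vector-valued $\psi\in\mathcal V$ such that:*

(a) *wherever $j$ is active on $[x]_S$, it has colour $\kappa$;*

(b) *$x\in\operatorname{supp}\psi\subseteq U_\kappa$;*

(c) *every $\varphi\in\mathcal V$ that vanishes on $U_\kappa$ vanishes on $\overline{\operatorname{supp}\psi}$.*

*Proof.* Choose a maximal non-empty $P\subseteq j^\perp$ with $\partial_P\Phi(x)\ne0$. Let $\Delta$ be the set of neighbours of $j$ that have a neighbour in $P$. Let $S\subseteq\Delta$ consist of those adjacent to all of $P$. By (G1), every node of $S$ is central in $\Delta$.

The nodes adjacent to all of $P$ lie in $S\cup j^\perp$. By maximality, $\partial_P\Phi(x^T)=\partial_P\Phi(x)$ for $T\subseteq j^\perp\setminus P$. Hence $\partial_P\Phi$ does not vanish anywhere on $[x]_S$. In particular,
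$$\text{for }w\in[x]_S,\text{ each }p\in P\text{ is active somewhere on }w[P].\tag{A.2}$$

(a) Suppose that $j$ is active with different colours at $w,w^N\in[x]_S$, with $|N|$ minimal. Then $N\subseteq\mathrm{bd}(j)\setminus S$, and $j$ is inactive at $w^T$ for $\varnothing\ne T\subsetneq N$.

If $k,l\in N$ are non-adjacent, additivity gives $\partial_j\Phi(w^{kl})=-\partial_j\Phi(w)$. Then $N=\{k,l\}$ and the two colours agree, a contradiction. So $N$ is complete.

By (G2), some $p\in P$ has no neighbour in $N$. By (A.2), it is active at some $z\in w[P]$, and it has the same move at $z^N$. The moves of $j$ at $z,z^N$ are those at $w,w^N$. By (C), both have the colour of $p$, again a contradiction.

(b) Put $\psi=0$ outside $[x]_S$. For $w\in[x]_S$, let $\psi(w)$ list the values $\partial_j\Phi(w_\Delta,y)$ over all configurations $y$ of $O\setminus\Delta$. Then $\psi(x)\neq0$ and $\psi$ depends only on $\Delta$. It lies in $\mathcal V$ because the nodes of $S$ are central in $\Delta$.

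We have $\{j\}\cup\mathrm{bd}(j)\subseteq\Delta\cup P^\perp$. So if $\psi(w)\ne0$, then $j$ is active somewhere on $w[P^\perp]$, and this face shows $\kappa$ by (a). By (A.2) and (C), $w\in U_\kappa$.

(c) By (b), it suffices to consider $w\in\overline{\operatorname{supp}\psi}$ with $\psi(w)=0$. Since $[w]_S$ meets the support, $w\in[x]_S$. The minimal sets $M$ with $\psi(w^M)\ne0$ are non-empty complete subsets of $\Delta$, and no complete set meets them all.

Choose in each of them a node with the most neighbours in $P$. Two chosen nodes, $k\in M$ and $k'\in M'$, must be distinct and non-adjacent. They have no common neighbour in $P$, since it would form a chordless four-cycle with $k,j,k'$. By (G2), each node of $P$ is unlinked to $M$ or to $M'$.

For $z\in w[P]$, both $z^M$ and $z^{M'}$ lie in $\operatorname{supp}\psi$, where $\varphi$ vanishes. If $p\in P$ is unlinked to $M$, then $\partial_p\varphi(z)=\partial_p\varphi(z^M)=0$, and likewise for $M'$. So $\varphi$ is constant on $w[P]$.

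Finally, take a neighbour $p\in P$ of $k'$, and a cell $z\in w[P]$ where $p$ is active. The node $p$ is unlinked to $P^\perp\cup M$. The face $z[P^\perp\cup M]$ contains $z^M[P^\perp]$ and so shows $\kappa$. Thus $z\in U_\kappa$, and $\varphi(w)=\varphi(z)=0$. ∎

Let $\psi_\kappa\in\mathcal V$ collect the functions $\psi$ for all pivots of colour $\kappa$ at all cells. By (A.1) and Lemma A.3(b),
$$\operatorname{supp}\psi_\kappa\subseteq U_\kappa,\qquad R_\kappa=\overline{\operatorname{supp}\psi_\kappa}.$$
By Lemma A.2, $R_\kappa$ is a union of contexts and $1_{R_\kappa}\in\mathcal V$.

### The parts are disjoint

**Lemma A.4.** *If $i$ is a pivot of colour $\kappa$ at $x\in U_\lambda$, then $\kappa=\lambda$.*

*Proof.* Suppose not. Subtract a constant so that $\Phi(x)=0$, and put $\alpha=\Phi(x^i)$, which has colour $\kappa$. Let $P,Q$ be a witness of colour $\lambda$ at $x$. Neither set contains $i$, since by minimality it would then equal $\{i\}$.

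*Case 1: neither $P$ nor $Q$ is contained in $\mathrm{bd}(i)$.* The set $S$ given by Lemma A.3 for $i$ misses one of them, say $Q$. A node of $Q\cap i^\perp$ is active at $x^Q$ with colour $\lambda$. By Lemma A.3(a) and (C), $i$ is inactive at $x^Q$. It is therefore inactive at $x^{Q_1}$, where $Q_1=Q\cap\mathrm{bd}(i)\subsetneq Q$.

So the move $Q_1$ at $x^i$ equals $-\alpha$. But a node of $P\cap i^\perp$ is active at $x^{iP}$ with colour $\lambda$. The faces $x^i[Q_1]$ and $x^i[P]$ contradict (C).

*Case 2: one of them, say $P$, is contained in $\mathrm{bd}(i)$.* Put
$$A=P^\perp\cap\mathrm{bd}(i),\qquad B=i^\perp\setminus P^\perp,\qquad C=i^\perp\cap P^\perp,\qquad \omega=\Phi(x^P).$$
Then $P^\perp=A\cup C$ and $i^\perp=B\cup C$. The sets $A,B$ are unlinked, since an edge between them would give a chordless four-cycle through $i$ and a node of $P$.

The face $x[A\cup C]$ shows exactly the colour $\lambda$, and $x[B\cup C]$ shows exactly $\kappa$. So $\Phi=0$ on $x[C]$. Choose $A'\subseteq A$, $B'\subseteq B$ and $C_1,C_2\subseteq C$ such that
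$$\rho=\Phi(x^{A'C_1})\text{ has colour }\lambda,\qquad \sigma=\Phi(x^{B'C_2})\text{ has colour }\kappa .$$
Rule (C) at $x^{C_1}$ and $x^{C_2}$ gives $\Phi(x^{B'C_1})=\Phi(x^{A'C_2})=0$.

It follows that each of the faces $x^{A'}[i^\perp]$ and $x^{B'}[P^\perp]$ contains both differences $\rho$ and $\sigma$. By (C), the move $i$ vanishes at $x^{A'}$ and the move $P$ vanishes at $x^{B'}$. Consequently:

- the move $A'$ equals $-\alpha$ at $x^{iC_2}$, and $\rho-\alpha\ne0$ at $x^{iC_1}$;
- the move $B'$ equals $-\omega$ at $x^{PC_1}$.

Applying (C) to $A',B'$ at $x^{iPC_1}$ shows that $\rho-\alpha$ has colour $\lambda$. The moves $A'$ are unchanged by flipping $B'$, so both $x^i[P^\perp]$ and $x^{iB'}[P^\perp]$ show two colours. The move $P$ therefore vanishes at $x^i$ and at $x^{iB'}$.

However, $i$ is unlinked to $B'$. Flipping $B'$ thus changes the move $P$ by the same amount at $x^i$ as at $x$, namely by $-\omega\ne0$. This is a contradiction. ∎

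Now let $\kappa\ne\lambda$, and let $x\in U_\kappa$ have witness $P,Q$. The cells $x^P,x^Q,x^{PQ}$ have pivots of colour $\kappa$. By Lemma A.4 they are not in $U_\lambda$, so $\psi_\lambda$ vanishes at them. By additivity it vanishes at $x$.

Thus $\psi_\lambda=0$ on $U_\kappa$. By Lemmas A.3(c) and A.2, each cell of $\operatorname{supp}\psi_\kappa$ lies in a context on which $\psi_\lambda=0$. So $R_\lambda$ misses $\operatorname{supp}\psi_\kappa$. Being a union of contexts, it misses $R_\kappa$.

### Completion of the proof

**Lemma A.5.** *If $m$ is active at $x$, then $x[m^\perp]$ is contained in $R_\kappa$ or disjoint from it.*

*Proof. Step 1: if $x[m^\perp]$ meets $U_\kappa$, it is contained in $R_\kappa$.*

If $\Phi$ is non-constant on this face, then $m$ is a pivot throughout it. Its colour is $\kappa$ by Lemma A.4, and (C) applies. So assume that $\Phi$ is constant on the face.

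Suppose that $[y]_I$ misses $U_\kappa$ for some $y$ in the face, and put $I_1=I\cap m^\perp$. From a cell of $U_\kappa$ in the face, we can reach $[y]_I$ by flipping nodes of $I_1$ one at a time. So there are $w\in U_\kappa$ in the face and $s\in I_1$ with $w^s\notin U_\kappa$. In particular, $m\notin I$. If $T\cap I=\varnothing$, then $w^T[I_1]$ meets $[y]_I$. Hence
$$w^T[I_1]\not\subseteq U_\kappa\qquad\text{whenever }T\cap I=\varnothing.\tag{A.3}$$

Take a witness $P,Q$ of colour $\kappa$ at $w$. Neither set lies in $m^\perp$. So neither contains $m$, and both $P_1=P\cap\mathrm{bd}(m)$ and $Q_1=Q\cap\mathrm{bd}(m)$ are non-empty. Since $w^s\notin U_\kappa$, rule (C) shows that $s$ lies outside $P\cup Q$ and has neighbours in both sets.

If $s$ has a non-neighbour in $P$, then $w^s[P]$ shows $\kappa$, and similarly for $Q$. These cannot both happen, so we may assume that $s$ is adjacent to all of $P$. By (G1) applied to $s,m$, the node $s$ has no neighbour in $Q_1$. This has three consequences.

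- $I\cap Q_1=\varnothing$.
- $Q$ contains a node $q\in m^\perp$, namely a neighbour of $s$.
- The face $w^s[Q]$ shows $\kappa$, so $\Phi$ is constant on $w^s[P]$, with value $\Phi(w^s)=\Phi(w)$. Hence $s$ is active at $w^P$ with colour $\kappa$.

For $T=P_1$, $Q_1$ and $P_1\cup Q_1$, the face $w^T[m^\perp]$ contains $w^P$, $w^Q$ and $w^{PQ}$, respectively. It shows $\kappa$, through $s$ in the first case and $q$ in the other two. By (C) and (A.3), $m$ can be active at $w^T$ only if $T$ meets $I$.

Thus $m$ is inactive at $w^{Q_1}$. By additivity of $\partial_m\Phi$, it is active at $w^{P_1}$ or at $w^{P_1Q_1}$. So $I$ contains a node of $P_1$. Every node of $I_1$ is adjacent to that node and not to $m$, and by (G1) has no neighbour in $Q_1$.

Hence $Q_1$ and $P\cup I_1$ are unlinked. At $w^m$, the move $Q_1$ equals $\Phi(w)-\Phi(w^m)\ne0$. The face $w^m[P\cup I_1]$ shows $\kappa$, through $s$ at $w^{mP}$. By (C), $w^m[I_1]\subseteq U_\kappa$, contradicting (A.3).

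*Step 2: the general case.*

Let $y\in x[m^\perp]$, and let $[y]_I$ miss $U_\kappa$. We must show that $x\notin R_\kappa$. Put $I_1=I\cap m^\perp$ and $I_0=I\setminus I_1$. If $I_1=\varnothing$, then $x\in[y]_I$ and we are done. Otherwise $I_0\subseteq\mathrm{bd}(m)$.

By Lemma A.2, there is a complete $J$ with $[x]_J\subseteq\overline{\operatorname{supp}\partial_m\Phi}$. The set
$$C=I_0\cup\{j\in J: I_0\cup\{j\}\text{ is complete}\}$$
is complete. It suffices to show that $\psi_\kappa=0$ on $[x]_C$.

Suppose that $\psi_\kappa(z)\neq0$ for some $z\in[x]_C$. The face $z[I_1]$ meets $[y]_I$, where $\psi_\kappa=0$. So $\partial_s\psi_\kappa(z')\ne0$ for some $s\in I_1$ and $z'\in z[I_1]$.

The set $K=\mathrm{bd}(s)\cap\mathrm{bd}(m)$ is complete, contains $I_0$ and misses $I_1$. Hence $J\cap K\subseteq C$, and $z'$ agrees with $x$ on $J\cap K$. The context $[z']_K$ therefore meets $[x]_J$, and so it contains a cell $z''$ where $m$ is active.

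Let $z^*$ agree with $z'$ on $\{s\}\cup\mathrm{bd}(s)$ and with $z''$ on $\{m\}\cup\mathrm{bd}(m)$. This is possible because the two sets intersect in $K$. At $z^*$, the node $m$ is active and $\partial_s\psi_\kappa\ne0$, so $z^*[m^\perp]$ meets $U_\kappa$. It also meets $[y]_I$, since $z^*$ agrees with $y$ on $I_0$. This contradicts Step 1. ∎

Consider a square in two non-adjacent directions that lies partly in $R_\kappa$. Since $1_{R_\kappa}\in\mathcal V$, it meets $R_\kappa$ in two adjacent corners $x,x^m$. By Lemma A.5, $m$ is inactive at $x$. Therefore $1_{R_\kappa}\Phi\in\mathcal V$.

Finally, let $R_*$ be the complement of the disjoint union of the sets $R_\kappa$. Property (b) for $R_*$ follows by subtraction, and (a) holds because $U_\kappa\subseteq R_\kappa$. This proves Proposition 2. ∎

## Appendix B: Proofs of the results in Section 3

### Proof of Theorem 1

The inverse function theorem gives (i)⇒(ii), and (iii)⇒(ii) is immediate. Proposition 1 gives (ii)⇒(iv). Propositions 3 and 4 give (iv)⇒(i) and (iv)⇒(iii).

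Assume (iv). By Proposition 5, $\mathcal W_h$ is an algebra of functions on a finite set, and it contains the constants. It therefore consists of the functions constant on the blocks of a partition, with $\dim\mathcal W_h$ blocks.

For any union $R$ of blocks, (4) defines a valid parameter. It exchanges $e^f$ and $e^{f+h}$ on $R$, so it lies in the fibre. By Proposition 4 there are no other points. If two different unions gave the same point, $h$ would vanish on a block and would split there with $a=b=0$. ∎

### Proof of Theorem 2

Let $1,2,3,4$ be the nodes of the cycle, in order. Attach positive numbers $\xi_k,\eta_k$ to each level $k$ of $A_1$. Write $y=(x_2,x_4)$, take $f=0$, and define $h\in\mathcal V$ by
$$e^h=2^{x_3}p_{x_1}(y),\qquad p_k(y)=\xi_k^{x_2}\eta_k^{x_4}.$$
We claim that
$$\beta\in\Sigma\iff(1,1,1,1)\text{ and all }(1,\xi_k,\eta_k,\xi_k\eta_k)\text{ lie in a proper subspace of }\mathbb R^4.\tag{B.1}$$

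A non-zero element of (1) restricts to one for the four-cycle, on fixing the other variables suitably. Conversely, an element for the four-cycle is also one for $G$. So we may assume that $G$ is the cycle.

For fixed $y$, a function additive in $(x_1,x_3)$ has the form $v=v_1(x_1)+b\,2^{-x_3}$. Then $ve^h$ is additive in $(x_1,x_3)$ exactly when $v_1(k)p_k(y)$ does not depend on $k$. Hence
$$v=\frac{a(y)}{p_{x_1}(y)}+b(y)2^{-x_3},\qquad ve^h=a(y)2^{x_3}+b(y)p_{x_1}(y),$$
where $v$ determines $a$ and $b$. These two functions are additive in $(x_2,x_4)$ exactly when $a$, $b$ and all $a/p_k$, $bp_k$ are.

The conditions on $b$ have a non-zero solution exactly when the right side of (B.1) holds. The same is true for $a$, because $(1,\xi^{-1},\eta^{-1},\xi^{-1}\eta^{-1})$ is proportional to the reversal of $(1,\xi,\eta,\xi\eta)$. This proves (B.1).

Reserve two levels with $(\xi,\eta)=(\frac12,\frac32)$ and $(\frac32,\frac12)$. Together with $(1,1,1,1)$, their vectors span the hyperplane $\{z:z_2+z_3=2z_1\}$. So
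$$\beta\in\Sigma\iff\xi_k+\eta_k=2\text{ for every other level }k.\tag{B.2}$$

We now reduce the given system to elementary equations, a device familiar from Mnëv's universality theorem [10]. Let its variables be $t_1,\dots,t_m$. Write each equation as an equality of two sums of monomials with positive coefficients. Add $1+1$ to both sides, so that each has at least two terms. Introduce a new variable for each successive partial sum, using the same variable for the two totals. Also introduce a variable for each $t_i+1$, $i\le m$.

We obtain positive variables $t_1,\dots,t_M$ and equations $z=z'+z''$. In each, $z$ is a new variable and $z',z''$ are positive multiples of monomials. The solutions project bijectively onto $Z$, with a polynomial inverse.

Give each equation its own level of $A_1$, with $\xi=2z'/z$ and $\eta=2z''/z$. Then $\beta$ is an affine function of $\theta=\log t\in\mathbb R^M$. It is injective: the level for $t_i+1$ gives $t_i=\xi/\eta$, and the new variables are recovered in turn from $z=2z'/\xi$. By (B.2), $\beta(\theta)\in\Sigma$ exactly when all the equations hold. ∎

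### Proof of Corollary 1

Sufficiency follows from Theorem 1 and Remark 1. For necessity, apply Theorem 2 to $t_1+t_2=1$. If $\Sigma$ were a finite union of linear subspaces, the curve $e^{\theta_1}+e^{\theta_2}=1$ would be a finite union of affine subspaces. It is infinite and contains no line. ∎

**Remark 3.** The construction uses zero coefficients, but non-linearity also occurs inside $\Omega$. Let $G$ be the four-cycle, with $A_1$ ternary and the other variables binary. For real $c_k,c'_k$ and $s_k,t_k\in(0,1)$, put
$$h=c'_{x_3}-c_{x_1}+x_2\log\frac{t_{x_3}}{s_{x_1}}+x_4\log\frac{1-t_{x_3}}{1-s_{x_1}},\qquad v=(1-x_2x_4)\,e^{c_{x_1}}s_{x_1}^{x_2}(1-s_{x_1})^{x_4}.$$
Then $v,ve^h\in\mathcal V$. With $f$ arbitrary, this is a connected analytic family in $\Sigma$ that spans $\mathbb R^p$, so almost all its members lie in $\Omega$. Suppose that $\Sigma$ agreed on $\Omega$ with a finite union of linear subspaces. By analyticity, one of them would contain the family and so equal $\mathbb R^p$. The closed set $\Sigma$ would then be all of $\mathbb R^p$, contradicting (B.1).
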